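# A Second-Order Cone Programming Approach for Robust Portfolio Selection with Joint Uncertainty in All Factor Model Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a factor model with $n$ assets and $m$ factors, Lu showed that the robust maximum risk-adjusted return problem with a joint ellipsoidal uncertainty set for the means and factor loadings is a semidefinite program. That program has a matrix inequality of order $(m+1)n+1$ and $\Theta(n^2)$ variables, and the set leaves out the factor covariance and the residual variances. We introduce a family of sets that are joint in all four parameters and include Lu's set as a special case. Under the Gaussian model they can be calibrated to an exact finite-sample confidence level. We prove that the robust problem is equivalent to a program with six second-order cones and $m+7$ auxiliary variables, provided that the set keeps the factor covariance away from singularity. For Lu's set this proviso is not needed, and three cones suffice. For long-only portfolios, under the same proviso, we reduce the robust problem to polylogarithmically many classical mean-variance problems. A randomized algorithm then solves it in $nm+m^3$ arithmetic operations, up to factors polylogarithmic in the dimensions, the size of the data and the inverse accuracy. This is optimal up to such factors when $n\ge m^2$.

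**Key words:** Robust optimization, maximum risk-adjusted return portfolio selection, factor model, joint confidence region, second-order cone programming.

**MSC subject classification.** Primary: 91G10; secondary: 90C17, 90C25.

## 1 Introduction

The mean-variance model of Markowitz [15] selects a portfolio from the mean and covariance of the asset returns. These must be estimated, and small estimation errors can change the portfolio considerably. Robust optimization responds by optimizing the worst performance over a set of plausible parameters.

Goldfarb and Iyengar [7] studied a factor model with separate uncertainty sets for the mean $\mu$, the loading matrix $V$, the factor covariance $F$ and the residual covariance $D$, and obtained second-order cone programs. Tütüncü and Koenig [18] used boxes for the mean and covariance. Lu [12, 13, 14] observed that such products of sets can be much more conservative than intended. He proposed a single ellipsoid for $(\mu,V)$ and reformulated the robust maximum risk-adjusted return (RAR) problem as a semidefinite program [12, Theorem 4.4]. Ling and Xu [11] combined joint and marginal ellipsoids for portfolios with options; see also the survey [6]. For models without a factor structure, sets that couple the mean and covariance appear in [16, 17, 19].

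To our knowledge, Lu's semidefinite program remains the published exact reformulation for his set. It has two limitations. First, it is large: for 500 assets and 10 factors it has a matrix inequality of order 5501 and more than 125,000 variables. Second, $F$ and $D$ are treated as known, although they are estimated from the same data. Adding separate sets for them, as suggested in [12], brings back the product structure. Including $F$ in the ellipsoid directly makes the objective cubic in the uncertain parameters, so the $\mathscr S$-procedure no longer applies.

In this paper we remove both limitations. We define sets $\mathcal U(c)$ in which $(\mu,V,F,D)$ share one squared radius $c$. Weights $\alpha$ and $\beta$ control the uncertainty in $D$ and $F$, and $\alpha=\beta=0$ gives Lu's set. Our results are as follows.

i) Under the Gaussian model, $c$ can be chosen so that $\mathcal U(c)$ has any prescribed confidence level exactly (Proposition 3.1).

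ii) If $\beta^2c<1$, the robust RAR problem is equivalent to a program with six second-order cones and $m+7$ auxiliary variables (Theorem 4.5). For Lu's set, three cones and $m+4$ auxiliary variables suffice (Corollary 4.6).

iii) The same program is exact for a larger, spectral-norm version of the set. For $\alpha=\beta=0$, a fixed sample size $p>m+3$ and $n\to\infty$, this reduces the $c$ needed for a given confidence level by the factor $m+1$ (Proposition 4.7).

iv) If $\beta^2c<1$ and short sales are excluded, the robust problem reduces to polylogarithmically many classical problems (Theorem 5.2). It can therefore be solved by a randomized algorithm in $nm+m^3$ operations up to polylogarithmic factors (Theorem 5.5), whereas every algorithm needs $\Omega(nm)$ (Proposition 5.6).

Several of our tools come from earlier work. The reduction to rank-one perturbations goes back to El Ghaoui and Lebret [5]. Diagonalizing the $\mathscr S$-procedure gives one small cone per eigenvalue in [7, 2], and these two ideas already lead to some second-order cone program when $\alpha=\beta=0$. To obtain a constant number of cones, we use the shift by an extreme eigenvalue that Ho-Nguyen and Kılınç-Karzan [10] applied to trust-region problems. Measuring covariance errors through square roots is familiar from [16]. The new modeling step is to measure the loading errors in coordinates that move with $F$, which keeps the four-parameter problem quadratic.

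Section 2 recalls the factor model and Lu's set. Section 3 introduces the new sets, Section 4 derives the cone program, and Section 5 studies its complexity. Section 6 concludes.

## 2 Factor model and joint ellipsoidal uncertainty set

In this section we fix the notation and recall the setting of [7, 12]. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. We write $e$ for the all-one vector and $e_i$ for the $i$th coordinate vector. A constraint $\|x\|^2\le ab$ always includes $a,b\ge0$. It is then the second-order cone constraint $\|(2x,a-b)\|\le a+b$.

The asset returns are
$$r=\mu+V^Tf+\epsilon, \tag{1}$$
where $V\in\Re^{m\times n}$, $m\ge1$, and $f\sim\mathcal N(0,F)$ and $\epsilon\sim\mathcal N(0,D)$ are independent, with $D=\operatorname{diag}(d)$. A portfolio $\phi$ has
$$\mathrm E[r_\phi]=\mu^T\phi,\qquad \mathrm{Var}[r_\phi]=\phi^T(V^TFV+D)\phi .$$

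Suppose that $p\ge m+2$ independent periods are observed. Let $A\in\Re^{p\times(m+1)}$ have rows $(1,(f^t)^T)$, and assume that $M=A^TA\succ0$. Regressing the returns of asset $i$ on $A$ gives the least-squares estimate $\bar x_i$ of $x_i=(\mu_i,V_{1i},\dots,V_{mi})^T$ and the unbiased estimate $s_i^2>0$ of $d_i$. We collect the $\bar x_i$ in $(\bar\mu,\bar V)$ and put $S=\operatorname{diag}(s_1,\dots,s_n)$. Lu's uncertainty set is
$$\mathcal S_{\mu,v}=\Big\{(\mu,V):\ \sum_{i=1}^n\frac{(x_i-\bar x_i)^TM(x_i-\bar x_i)}{s_i^2}\le c\Big\},\qquad c>0. \tag{2}$$

## 3 Joint uncertainty set for all parameters

In this section we extend (2) to $(\mu,V,F,D)$, state the robust problem, and show how to calibrate the new set.

Fix nominal matrices $\bar F\succeq0$ and $\bar D=\operatorname{diag}(\bar d)\succeq0$ and weights $\alpha,\beta\ge0$. Let $L=\bar F^{1/2}$.

If $\beta>0$, we require $\bar F\succ0$ and define, for $F\succ0$,
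$$E=\beta^{-1}\big((L^{-1}FL^{-1})^{1/2}-I\big),\qquad K=L^{-1}(I+\beta E)L .$$
If $\beta=0$, we admit only $F=\bar F$ and put $E=0$, $K=I$. In both cases
$$F=K^T\bar FK,\qquad LK=(I+\beta E)L. \tag{3}$$

If $\alpha>0$, we require $\bar d>0$ and define $\xi_i=\alpha^{-1}\big(\sqrt{d_i/\bar d_i}-1\big)$. If $\alpha=0$, we admit only $D=\bar D$ and put $\xi=0$.

Finally, let
$$\Delta=M^{1/2}\begin{pmatrix}(\mu-\bar\mu)^T\\ K(V-\bar V)\end{pmatrix}S^{-1},$$
and let $\|\cdot\|_\diamond$ be either the Frobenius norm or the spectral norm. Our uncertainty set is
$$\mathcal U(c)=\{(\mu,V,F,D):\ T\le c\},\qquad T=\|\Delta\|_\diamond^2+\|E\|^2+\|\xi\|_\infty^2. \tag{4}$$

Thus $\beta E$ and $\alpha\xi$ are relative errors in the factor and residual volatilities. For the Frobenius norm, the slice of $\mathcal U(c)$ at $(F,D)=(\bar F,\bar D)$ is exactly (2). For $\alpha=\beta=0$ this slice is the whole set.

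Given a risk-aversion parameter $\theta>0$ and a set $\Phi$ of admissible portfolios, the robust maximum RAR problem is
$$\max_{\phi\in\Phi}\ \inf_{(\mu,V,F,D)\in\mathcal U(c)}\ \mathrm E[r_\phi]-\theta\,\mathrm{Var}[r_\phi]. \tag{5}$$
We denote the inner infimum by $-h(\phi)$. Problem (31) of [12] is the case $\alpha=\beta=0$ with the Frobenius norm and $\Phi=\{\phi\ge0:e^T\phi=1\}$.

We next show that $T$ is a pivotal statistic.

**Proposition 3.1** *Assume that (1) holds with $F,D\succ0$. Let $\bar F$ be the sample covariance of the factors if $\beta>0$, and the true $F$ if $\beta=0$. Let $\bar D$ be $S^2$ if $\alpha>0$, and the true $D$ if $\alpha=0$. Then, at the true parameters, $T$ has a continuous distribution that depends only on $n,m,p,\alpha,\beta$ and the chosen norm. If $c(\omega)$ is its $\omega$-quantile, $0<\omega<1$, then $\mathcal U(c(\omega))$ contains the true parameters with probability exactly $\omega$.*

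*Proof.* Put $\Theta=F^{1/2}$ and $\Theta_1=\operatorname{diag}(1,\Theta)$. Write $f^t=\Theta\tilde f^t$ and $\epsilon_i^t=\sqrt{d_i}\,\tilde\epsilon_i^t$. A tilde will mark quantities computed from $(\tilde f,\tilde\epsilon)$ in the standard model $\mu=0$, $V=0$, $F=I$, $D=I$. Then
$$M=\Theta_1\tilde M\Theta_1,\qquad s_i=\sqrt{d_i}\,\tilde s_i,\qquad x_i-\bar x_i=-\sqrt{d_i}\,\Theta_1^{-1}\tilde M^{-1}\tilde A^T\tilde\epsilon_i .$$

If $\beta>0$, then $\bar F=\Theta\tilde F\Theta$, where $\tilde F$ is the sample covariance of the $\tilde f^t$. Moreover, $K$ is the unique square root of $\bar F^{-1}F=\Theta^{-1}\tilde F^{-1}\Theta$ with positive eigenvalues. Hence $K=\Theta^{-1}\tilde K\Theta$, and this also holds if $\beta=0$. It follows that
$$\Delta=\big(M^{1/2}\Theta_1^{-1}\tilde M^{-1/2}\big)\tilde\Delta ,$$
where the matrix in parentheses is orthogonal. The symmetric matrices $E$ and $\tilde E$ have the same eigenvalues, and $\xi=\tilde\xi$. Therefore $T=\tilde T$.

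Given the factors and $S$, the terms $E$ and $\xi$ are fixed and $\Delta$ is a nondegenerate Gaussian matrix. So $T$ has no atoms. ■

In particular, with probability at least $\omega$, the true RAR of every portfolio $\phi$ is at least $-h(\phi)$. The quantile can be found by simulating the standard model. Taking for $c$ the $k$th smallest of $k'$ independent simulated values gives coverage exactly $k/(k'+1)$, averaged over the simulation.

Our exactness results assume that
$$\beta^2c<1. \tag{6}$$
This keeps $F$ away from singularity, and it holds trivially when $\beta=0$. As $\beta\downarrow0$, the variable $\beta^2\tilde T$ decreases to $\|\tilde F^{-1/2}-I\|^2$. Hence (6) holds with $c=c(\omega)$ for all small $\beta>0$ whenever $\mathrm P(\lambda_{\min}(\tilde F)>1/4)>\omega$. The latter condition does not involve $n$, and it holds for all sufficiently large $p$.

## 4 Cone programming for the robust portfolio selection problem

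In this section we reformulate (5) as a second-order cone program. Let $\eta=1/\theta$, let $(0\ \ L)$ be the $m\times(m+1)$ matrix obtained by placing a zero column before $L$, and put
$$a=-M^{-1/2}e_1,\qquad P=(0\ \ L)M^{-1/2},$$
$$\kappa=\|a\|^2,\quad g=Pa,\quad \Lambda=PP^T,\quad \lambda=\lambda_{\max}(\Lambda),\quad N=(\lambda I-\Lambda)^{1/2}. \tag{7}$$
None of these depends on the portfolio, and $N$ is singular. For a portfolio $\phi$, we write
$$\sigma=\|S\phi\|,\qquad y=L\bar V\phi,\qquad \rho=\|\bar D^{1/2}\phi\| .$$

We first recall the $\mathscr S$-procedure for a ball; see [3].

**Lemma 4.1** *If $H$ is a quadratic function and $c>0$, then*
$$\max_{\|Z\|^2\le c}H(Z)=\min_{\tau\ge0}\Big\{c\tau+\sup_Z\big(H(Z)-\tau\|Z\|^2\big)\Big\},$$
*and the minimum is attained.*

The next lemma reduces the inner problem of (5) to a quadratic problem over a ball whose dimension does not depend on $n$.

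**Lemma 4.2** *For $Z=(z,z',\zeta)\in\Re^{m+1}\times\Re^m\times\Re$, let*
$$H(Z)=\sigma a^Tz+\theta\big\|y+\sigma Pz+\beta\|y\|z'\big\|^2+\theta\rho^2(1+\alpha\zeta)^2 .$$
*Then $h(\phi)\le-\bar\mu^T\phi+\max_{\|Z\|^2\le c}H(Z)$, with equality if (6) holds.*

*Proof.* By (3) and the definitions of $\Delta$ and $\xi$,
$$\begin{aligned}
-\mu^T\phi&=-\bar\mu^T\phi+a^T\Delta S\phi,\\
\phi^TV^TFV\phi&=\|LKV\phi\|^2=\|y+P\Delta S\phi+\beta Ey\|^2,\\
\phi^TD\phi&=\textstyle\sum_i\bar d_i(1+\alpha\xi_i)^2\phi_i^2 .
\end{aligned}\tag{8}$$
Given a point of $\mathcal U(c)$, set $z=\Delta S\phi/\sigma$, $z'=Ey/\|y\|$ and $\zeta=\|\xi\|_\infty$, where a quotient with zero denominator is taken to be zero. Then $\|Z\|^2\le T\le c$. By (8), $\theta\mathrm{Var}[r_\phi]-\mathrm E[r_\phi]\le-\bar\mu^T\phi+H(Z)$. This proves the inequality.

Conversely, let $Z$ maximize $H$ over the ball. We may take $\zeta\ge0$. Make the following choices.

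- Let $\Delta=z(S\phi)^T/\sigma$, or $\Delta=0$ if $\sigma=0$. This matrix has rank at most one, so $\|\Delta\|_\diamond\le\|z\|$ for both norms.
- If $\beta$, $y$ and $z'$ are all nonzero, let $E$ be $\|z'\|$ times a symmetric orthogonal matrix that maps $y/\|y\|$ to $z'/\|z'\|$. A Householder reflection or the identity will do. Otherwise let $E=0$.
- Let $\xi=\zeta e$ if $\alpha>0$, and $\xi=0$ otherwise.

By (6), $I+\beta E\succ0$. Hence $E$ arises from $F=L(I+\beta E)^2L$, and the corresponding $K$ is invertible. The triple $(\Delta,E,\xi)$ therefore determines parameters with $T\le\|Z\|^2\le c$. By (8), they attain $-\bar\mu^T\phi+H(Z)$. ■

We now dualize this problem. For $u=(u_1,u_2,u_3)\ge0$, define
$$\Gamma(\phi,u)=\sup_{x\in\Re^m,\,x_0\in\Re}\Big\{x^Ty+x_0\rho-\frac\eta4\big(\|x\|^2+x_0^2\big)+\frac14\big(u_1\|a+P^Tx\|^2+\beta^2u_2\|x\|^2+\alpha^2u_3x_0^2\big)\Big\}.$$
This function is nonnegative, convex in $u$, and nondecreasing in each $u_j$. It may equal $+\infty$.

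**Lemma 4.3** *If $\phi\ne0$, then*
$$\max_{\|Z\|^2\le c}H(Z)=\min_{\tau,u}\big\{c\tau+\Gamma(\phi,u):\ \sigma^2\le\tau u_1,\ \|y\|^2\le\tau u_2,\ \rho^2\le\tau u_3\big\}, \tag{9}$$
*and the minimum is attained.*

*Proof.* Since $\sigma>0$ and $a\neq0$, the function $H\ge\sigma a^Tz$ is unbounded above. So only $\tau>0$ matters in Lemma 4.1.

Apply the identity $\theta\|Y\|^2=\max_x\{x^TY-\eta\|x\|^2/4\}$ to both squares in $H$. This gives
$$H(Z)=\max_{x,x_0}\Big\{x^Ty+x_0\rho-\frac\eta4\big(\|x\|^2+x_0^2\big)+\sigma(a+P^Tx)^Tz+\beta\|y\|x^Tz'+\alpha\rho x_0\zeta\Big\}.$$
The expression in braces is affine in $Z$. Exchanging the two suprema and maximizing over $Z$ first, we obtain
$$\sup_Z\big(H(Z)-\tau\|Z\|^2\big)=\Gamma\big(\phi,(\sigma^2,\|y\|^2,\rho^2)/\tau\big).$$
The constraints in (9) force $\tau>0$, and $\Gamma$ is nondecreasing in $u$. Thus (9) follows from Lemma 4.1. ■

The following lemma represents $\Gamma$ by three cones.

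**Lemma 4.4** *For $u\ge0$, $\Gamma(\phi,u)$ equals the minimum of $\kappa u_1/4+t_1+t_2+t_3$ over $t\in\Re^3$ and $q\in\Re^m$ subject to*
$$\big\|y+\tfrac12u_1g-Nq\big\|^2\le t_1(\eta-\lambda u_1-\beta^2u_2),\qquad \|q\|^2\le t_2u_1,\qquad \rho^2\le t_3(\eta-\alpha^2u_3). \tag{10}$$
*The minimum is attained if $\Gamma(\phi,u)<\infty$, and (10) is infeasible otherwise.*

*Proof.* Put $b=y+u_1g/2$, $k=\eta-\lambda u_1-\beta^2u_2$ and $k_0=\eta-\alpha^2u_3$. By (7),
$$\|a+P^Tx\|^2=\kappa+2g^Tx+\lambda\|x\|^2-\|Nx\|^2 .$$
Therefore
$$\Gamma(\phi,u)=\frac{\kappa u_1}4+\sup_x\Big\{x^Tb-\frac k4\|x\|^2-\frac{u_1}4\|Nx\|^2\Big\}+\sup_{x_0}\Big\{x_0\rho-\frac{k_0}4x_0^2\Big\}. \tag{11}$$

Suppose that (10) holds. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give
$$x^T(b-Nq)\le t_1+\frac k4\|x\|^2,\qquad x^TNq\le t_2+\frac{u_1}4\|Nx\|^2,\qquad x_0\rho\le t_3+\frac{k_0}4x_0^2 .$$
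Adding them yields $\Gamma(\phi,u)\le\kappa u_1/4+t_1+t_2+t_3$.

Suppose now that $\Gamma(\phi,u)<\infty$. Then $k_0\ge0$. Also $k\ge0$, as we see by taking $x$ in the null space of $N$. A quadratic function that is bounded above attains its supremum, so there are maximizers $x,x_0$ in (11). They satisfy $b=(kx+u_1N^2x)/2$ and $\rho=k_0x_0/2$. The choice
$$q=\tfrac12u_1Nx,\qquad t_1=\tfrac14k\|x\|^2,\qquad t_2=\tfrac14u_1\|Nx\|^2,\qquad t_3=\tfrac14k_0x_0^2$$
satisfies (10), and by (11) its objective value is $\Gamma(\phi,u)$. ■

We can now state the main theorem.

**Theorem 4.5** *Let $\theta>0$, $c>0$ and $\beta^2c<1$. For either norm in (4) and any $\Phi\subseteq\Re^n$, the robust maximum RAR problem (5) is equivalent to*
$$\begin{array}{cl}
\max\limits_{\phi,\tau,u,t,q}&\bar\mu^T\phi-c\tau-\kappa u_1/4-t_1-t_2-t_3\\[2pt]
\text{s.t.}&\|S\phi\|^2\le\tau u_1,\qquad \|L\bar V\phi\|^2\le\tau u_2,\qquad \|\bar D^{1/2}\phi\|^2\le\tau u_3,\\[2pt]
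&\|L\bar V\phi+\tfrac12u_1g-Nq\|^2\le t_1(\eta-\lambda u_1-\beta^2u_2),\\[2pt]
&\|q\|^2\le t_2u_1,\qquad \|\bar D^{1/2}\phi\|^2\le t_3(\eta-\alpha^2u_3),\\[2pt]
&\phi\in\Phi .
\end{array}\tag{12}$$
*More precisely, for every fixed $\phi$, the maximum over $(\tau,u,t,q)\in\Re^{m+7}$ is attained and equals $-h(\phi)$.*

*Proof.* For $\phi\ne0$, combine Lemmas 4.2, 4.3 and 4.4. For $\phi=0$, we have $h(0)=0$. The objective is then nonpositive on the feasible set, and it vanishes when all auxiliary variables are zero. ■

If (6) fails, the inequality in Lemma 4.2 shows that (12) still gives a lower bound on the worst-case RAR. For Lu's problem, the program simplifies further.

**Corollary 4.6** *Let $\theta,c>0$ and $\alpha=\beta=0$. Then (5) is equivalent to*
$$\begin{array}{cl}
\max\limits_{\phi,u_1,t,q}&\bar\mu^T\phi-\kappa u_1/4-t_1-t_2-t_3\\[2pt]
\text{s.t.}&\|L\bar V\phi+\tfrac12u_1g-Nq\|^2\le t_1(\eta-\lambda u_1),\\[2pt]
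&c\|S\phi\|^2+\|q\|^2\le t_2u_1,\qquad \|\bar D^{1/2}\phi\|^2\le\eta t_3,\qquad \phi\in\Phi .
\end{array}\tag{13}$$

*Proof.* For $\phi=0$ both values are zero. For $\phi\ne0$, we have $\tau,u_1>0$ in (12). The variables $u_2,u_3$ can be taken arbitrarily large, so the second and third constraints can be dropped. The least value of $c\tau+t_2$ is $(c\|S\phi\|^2+\|q\|^2)/u_1$. ■

For 500 assets and 10 factors, (13) has 14 variables besides the portfolio.

Program (12) does not depend on the norm chosen in (4), so we may calibrate $c$ with the smaller, spectral norm. The next proposition measures the gain.

**Proposition 4.7** *In the setting of Proposition 3.1, let $\alpha=\beta=0$. Fix $m$, $p>m+3$ and $\omega\in(0,1)$. Let $c_F$ and $c_2$ be the $\omega$-quantiles of $T$ for the Frobenius and spectral norms. Then $c_F/c_2\to m+1$ as $n\to\infty$. Moreover, with $c=c_F$, the probability that every portfolio has true RAR at least $-h(\phi)$ tends to one.*

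*Proof.* Each column of $\Delta$ is a standard normal vector divided by an independent variable $\tilde s_i$, where $(p-m-1)\tilde s_i^2\sim\chi^2_{p-m-1}$. The columns are independent and have second moment matrix $\nu I$, with $\nu=(p-m-1)/(p-m-3)$. By the law of large numbers, $\Delta\Delta^T/n\to\nu I$ in probability. Hence $c_F/n\to(m+1)\nu$ and $c_2/n\to\nu$.

By Theorem 4.5, the stated guarantee holds whenever $\|\Delta\|^2\le c_F$. The probability of this event tends to one. ■

## 5 Computational complexity

In this section we show that (5) is, up to logarithmic factors, no harder than the classical maximum RAR problem. We assume throughout that (6) holds and that $\Phi=\{\phi\ge0:e^T\phi=1\}$.

We count real arithmetic operations, comparisons and square roots, and charge $O(m^3)$ for a symmetric eigendecomposition of order $m$. Let $W\ge2$ bound $c,\alpha,\beta,\theta,1/\theta$ and the absolute values of the entries of $\bar\mu,\bar V,S,\bar D,\bar F,M^{-1}$. For $\varepsilon\in(0,1/2)$, a portfolio $\phi\in\Phi$ is *$\varepsilon$-optimal* if $h(\phi)\le\min_\Phi h+\varepsilon$. We call a quantity *moderate* if its absolute value is bounded by a fixed polynomial in $n,m,W,1/\varepsilon$.

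A *classical problem* is one of the form
$$\min_{\phi\in\Phi}\ f(\phi)=\ell^T\phi+\sum_i\hat d_i\phi_i^2+\|R\bar V\phi\|^2,\qquad \hat d\ge0,\quad R\in\Re^{m\times m}. \tag{14}$$

We begin with a standard fact about searching with inexact function values.

**Lemma 5.1** *Let $k$ be fixed, and let $X\subset\Re^k$ be a nonempty polytope given by a fixed number of inequalities. Let $\psi$ be continuous and convex on $X$, with $|\psi|\le B$. Suppose that $\psi$ can be evaluated with error at most $\delta\le B$. Then $O(\log^k(2B/\delta))$ evaluations suffice to make the least reported value differ from $\min_X\psi$ by at most $4^k\delta$.*

*Proof.* Let $k=1$. Evaluate $\psi$ at the two trisection points of the current interval, and delete the outer third next to the point with the larger reported value. By convexity, $\psi$ on the deleted part is at least its value at that point minus $2\delta$. Stop when the interval is shorter than $\delta/(2B)$ times its original length.

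Let $x^*$ be a minimizer. On $x^*+\frac{\delta}{2B}(X-x^*)$ we have $\psi\le\psi(x^*)+\delta$, and this set contains a deleted point. So some reported value is at most $\psi(x^*)+4\delta$. None is below $\psi(x^*)-\delta$. If $X$ is a single point, one evaluation suffices.

For $k>1$, apply this search to the first coordinate. The minimum over the other coordinates is convex in the first, and it is evaluated recursively with error $4^{k-1}\delta$. ■

The next theorem reduces the robust problem to classical ones.

**Theorem 5.2** *An $\varepsilon$-optimal portfolio for (5) can be found by solving $O(\log^5(nmW/\varepsilon))$ classical problems with moderate data, each to an accuracy $\delta$ with $1/\delta$ moderate. The remaining work is $O(m^3)$ operations once, and $O(nm+m^2)$ operations per classical problem.*

*Proof.* We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. Let
$$J(\phi,u)=-\bar\mu^T\phi+c\max\Big\{\frac{\sigma^2}{u_1},\frac{\|y\|^2}{u_2},\frac{\rho^2}{u_3}\Big\}+\Gamma(\phi,u).$$
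This function is convex in $u$. By Lemmas 4.2 and 4.3, $h(\phi)=\min_{u\ge0}J(\phi,u)$ on $\Phi$.

*Step 1: restricting $u$.* Put $\varrho=\eta/(2(1+\lambda+\alpha^2+\beta^2))$. Choose a moderate $C\ge1$ that bounds $\sigma^2$, $\|y\|^2$, $\rho^2$ and $J(\phi,\varrho e)+\bar\mu^T\phi$ on $\Phi$. Such a $C$ exists by (11). Let $\gamma=\varepsilon/C$, $\bar u=\max\{cC/\varepsilon,\varrho\}$ and
$$\mathcal O=\{u:\ \gamma\varrho\le u_j\le\bar u\ \ (j=1,2,3),\quad \lambda u_1+\beta^2u_2\le\eta-\gamma\varrho,\quad \alpha^2u_3\le\eta-\gamma\varrho\}.$$

Take a minimizer of $J(\phi,\cdot)$ and cap its coordinates at $\bar u$, obtaining $u'$. Since $\Gamma$ is nondecreasing, this raises $J$ by at most $\varepsilon$. Lemma 4.4 shows that $\lambda u_1'+\beta^2u_2'\le\eta$ and $\alpha^2u_3'\le\eta$. Hence $(1-\gamma)u'+\gamma\varrho e\in\mathcal O$. By convexity and $J\ge-\bar\mu^T\phi$, passing to this point raises $J$ by at most $\gamma C=\varepsilon$. Thus
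$$h(\phi)\le\min_{u\in\mathcal O}J(\phi,u)\le h(\phi)+2\varepsilon . \tag{15}$$

*Step 2: a saddle function.* On $\mathcal O$, the matrix $Q=(\eta-\beta^2u_2)I-u_1\Lambda$ satisfies $Q\succeq\gamma\varrho I$. So (11) becomes
$$\Gamma(\phi,u)=\frac{\kappa u_1}4+\Big(y+\frac{u_1g}2\Big)^TQ^{-1}\Big(y+\frac{u_1g}2\Big)+\frac{\rho^2}{\eta-\alpha^2u_3}.$$
For $\pi$ in the unit simplex of $\Re^3$, define
$$\mathcal L(\phi,u,\pi)=-\bar\mu^T\phi+c\Big(\frac{\pi_1\sigma^2}{u_1}+\frac{\pi_2\|y\|^2}{u_2}+\frac{\pi_3\rho^2}{u_3}\Big)+\Gamma(\phi,u)+\varepsilon\|\phi\|^2 .$$
Then $\max_\pi\mathcal L=J+\varepsilon\|\phi\|^2$. The function $\mathcal L$ is continuous, moderate and affine in $\pi$. Since the matrix fractional function is convex, $\mathcal L-\varepsilon\|\phi\|^2$ is jointly convex in $(\phi,u)$ on $\Phi\times\mathcal O$.

Let $G(\pi)=\min_{\Phi\times\mathcal O}\mathcal L(\cdot,\cdot,\pi)$, which is concave. By the minimax theorem,
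$$v^*:=\max_\pi G(\pi)=\min_{\Phi\times\mathcal O}\big(J+\varepsilon\|\phi\|^2\big).$$
By (15), $v^*\le\min_\Phi h+3\varepsilon$.

For fixed $(u,\pi)$, minimizing $\mathcal L$ over $\phi$ is, up to a constant, problem (14) with
$$\ell=-\bar\mu+u_1\bar V^TLQ^{-1}g,\qquad R^TR=L\Big(\frac{c\pi_2}{u_2}I+Q^{-1}\Big)L,$$
$$\hat d_i=\frac{c\pi_1s_i^2}{u_1}+\Big(\frac{c\pi_3}{u_3}+\frac1{\eta-\alpha^2u_3}\Big)\bar d_i+\varepsilon .$$
These data are moderate. Diagonalize $\Lambda=U\operatorname{diag}(\lambda_j)U^T$ once. Then $R$ can be taken to be a diagonal matrix times $U^TL$, and the data are formed in $O(nm+m^2)$ operations.

*Step 3: the search.* Solve each classical problem to accuracy $\delta$, and report the value of $\mathcal L$ at the portfolio found. Lemma 5.1 with $k=3$ evaluates $G(\pi)$ within $64\delta$. Applying the lemma again to $-G$, with $k=2$, we obtain $(\hat\phi,\hat u,\hat\pi)$ such that
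$$G(\hat\pi)\ge v^*-O(\delta),\qquad \mathcal L(\hat\phi,\hat u,\hat\pi)\le G(\hat\pi)+O(\delta).$$
When $1/\delta$ is moderate, this uses $O(\log^5(nmW/\varepsilon))$ classical problems.

Let $(\phi^\circ,u^\circ)$ minimize $J+\varepsilon\|\phi\|^2$ on $\Phi\times\mathcal O$. Then $\mathcal L(\phi^\circ,u^\circ,\hat\pi)\le v^*\le G(\hat\pi)+O(\delta)$. Evaluating $\mathcal L(\cdot,\cdot,\hat\pi)$ at the midpoint of $(\hat\phi,\hat u)$ and $(\phi^\circ,u^\circ)$ gives
$$G(\hat\pi)\le G(\hat\pi)+O(\delta)-\tfrac\varepsilon4\|\hat\phi-\phi^\circ\|^2 .$$
Hence $\|\hat\phi-\phi^\circ\|^2=O(\delta/\varepsilon)$. The function $J(\cdot,u^\circ)$ has a moderate Lipschitz constant on $\Phi$. So for a suitable moderate $1/\delta$,
$$h(\hat\phi)\le J(\hat\phi,u^\circ)\le J(\phi^\circ,u^\circ)+\varepsilon\le\min_\Phi h+4\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ■

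Theorem 5.2 can be combined with any solver for (14). Methods that are nearly linear in $n$ are known for low-rank quadratic programs [8]. To get a linear dependence on $m$ in the leading term as well, we use the following case of [4, Theorem 1.1].

**Lemma 5.3** *Consider a feasible linear program with $k$ equality constraints, $k'$ variables in $[0,1]$, and data bounded by $B\ge2$. For $\gamma\in(0,1)$, a randomized algorithm uses $(kk'+k^{2.5})\operatorname{polylog}(kk'B/\gamma)$ operations and, with high probability, returns a point of $[0,1]^{k'}$ that violates each equation by at most $\gamma$ and costs at most the optimal value plus $\gamma$.*

The next lemma is auxiliary. It combines Lemma 5.3 with the known techniques of piecewise-linear approximation [9] and iterative refinement [1].

**Lemma 5.4** *Let the data of (14) be bounded by $B\ge2$, and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, one can find $\phi\in\Phi$ with $f(\phi)\le\min_\Phi f+\delta$ in $(nm+m^{2.5})\operatorname{polylog}(nmB/\delta)$ operations.*

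*Proof.* Below, $\operatorname{poly}$ denotes a polynomial in $n,m,B$. Let $\gamma\in(0,1/2)$ and $B'=2mB^2$. Let $\psi$ interpolate $t^2$ linearly between the points $0,\pm\gamma,\pm2\gamma,\pm4\gamma,\dots$. Then
$$t^2\le\psi(t)\le\tfrac98t^2+\tfrac14\gamma^2 ,$$
and $\psi$ has $O(\log(B'/\gamma))$ pieces on $[-B',B']$.

Given $\phi\in\Phi$, consider minimizing
$$\nabla f(\phi)^Tx+\sum_i\hat d_i\psi(x_i)+\sum_j\psi(z_j) \tag{16}$$
subject to $e^Tx=0$, $\bar Vx=w$, $Rw=z$, $-\phi\le x\le e-\phi$ and $w,z\in[-B',B']^m$.

Split the range of each variable at the breakpoints of $\psi$. Write the variable as a signed sum of the lengths of these pieces, each multiplied by a new variable in $[0,1]$, and charge each piece its slope. Since $\psi$ is convex and even, the resulting linear cost is never below (16), and it equals (16) when the pieces are filled in order from zero. We obtain a linear program of the form in Lemma 5.3, with $2m+1$ equations and $O((n+m)\log(B'/\gamma))$ variables.

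Let $\phi^*$ solve (14). Put $x^*=\phi^*-\phi$, and write $f(\phi+tx^*)=f(\phi)+tA_1+t^2A_2$, where $A_2\ge0$. The step $x^*/2$ is feasible, and its cost is at most
$$\tfrac12A_1+\tfrac9{32}A_2+\gamma\operatorname{poly}\ \le\ \tfrac12\big(f(\phi^*)-f(\phi)\big)+\gamma\operatorname{poly}.$$

Lemma 5.3 returns $(x,w,z)$ with $\phi+x\ge0$, $|e^Tx|\le\gamma$ and $\|z-R\bar Vx\|_\infty\le(1+mB)\gamma$. Since $\psi(t)\ge t^2$, the cost of this point is at least $f(\phi+x)-f(\phi)-\gamma\operatorname{poly}$. Normalizing $\phi+x$ to a point $\phi^+\in\Phi$ changes $f$ by at most $\gamma\operatorname{poly}$. Therefore
$$f(\phi^+)-f(\phi^*)\le\tfrac12\big(f(\phi)-f(\phi^*)\big)+\gamma\operatorname{poly}.$$

With $\gamma=\delta/\operatorname{poly}$, it takes $O(\log(nmB/\delta))$ such steps to reach accuracy $\delta$. To control the failure probability, repeat each linear programming call $O(\log(nmB/\delta))$ times, and keep the cheapest output that meets the feasibility tolerance. ■

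We now combine these results.

**Theorem 5.5** *Let $\beta^2c<1$ and $\Phi=\{\phi\ge0:e^T\phi=1\}$. A randomized algorithm finds an $\varepsilon$-optimal portfolio for (5), with probability at least $1-\varepsilon$, in*
$$(nm+m^3)\operatorname{polylog}(nmW/\varepsilon)$$
*operations.*

*Proof.* Solve the classical problems of Theorem 5.2 by Lemma 5.4. Take $\delta$ also smaller than $\varepsilon$ divided by the number of these problems, and apply the union bound. ■

Finally, we show that the term $nm$ cannot be reduced, even for Lu's set.

**Proposition 5.6** *Let $n\ge4$ and $\varepsilon<1/2$. A randomized algorithm that reads at most $nm/100$ entries of $\bar V$ fails with probability more than $1/2$ to find an $\varepsilon$-optimal portfolio on some instance with $\alpha=\beta=0$ and $W=4m$.*

*Proof.* Take $\bar\mu=0$, $S=\bar D=I$, $\bar F=I$, $M=pI$, $\theta=1$ and $c=1/4$. Let each column of $V^0$ have a single nonzero entry, equal to $4m$, in an independent and uniformly random row. Obtain $\bar V$ from $V^0$ by setting a uniformly random column $i^*$ to zero.

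By Lemma 4.2, $h(e_{i^*})\le\frac12+\frac14+1<2$. If $\phi_{i^*}\le1/2$, then
$$h(\phi)\ge\|\bar V\phi\|^2\ge(e^T\bar V\phi)^2/m\ge4 .$$
So every $\varepsilon$-optimal portfolio has $\phi_{i^*}>1/2$.

Fix the random choices of the algorithm and run it on $V^0$. It reads more than $m/10$ entries in at most $n/10$ columns. In any given column, its first $\lfloor m/10\rfloor$ reads find the nonzero entry with probability at most $1/10$. Hence it finds at most $n/5$ nonzero entries in expectation.

This run is independent of $i^*$. It therefore differs from the run on $\bar V$ with probability at most $1/5$, and its output has $\phi_{i^*}>1/2$ with probability at most $1/n$. The success probability on $\bar V$ is thus at most $1/5+1/n<1/2$. ■

## 6 Concluding remarks

We extended Lu's joint uncertainty set to all parameters of the factor model, with an exact confidence level under Gaussian returns. When $\beta^2c<1$, the robust maximum RAR problem for this set is a program with six second-order cones. For long-only portfolios and $n\ge m^2$, it can be solved in a nearly optimal number of operations.

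We have not performed numerical experiments. The algorithm of Theorem 5.5 carries several logarithmic factors, and in practice we would give (12) directly to a conic solver. It remains to be studied how $\alpha$ and $\beta$ should be chosen on market data, and whether the robust value-at-risk and Sharpe ratio problems over $\mathcal U(c)$ have equally small reformulations.
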